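# A Short Proof of Convergence for No-regret Approximate Replicator Learning in Selfish Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider repeated play of a nonatomic routing game with continuous, non-decreasing congestion functions. Krichene, Drighès and Bayen proved that approximate replicator (AREP) updates with sublinear discounted regret drive the population strategies to the set of Nash equilibria. We give a short, self-contained proof, which uses no differential equation, no stochastic approximation theorem and no convergence of averages. We freeze the losses at a limit point of largest potential, and apply one scalar estimate to the resulting linear function. The argument shows that the path losses converge under AREP updates whatever the regret. It also applies when each player follows her own AREP update, with her own vanishing learning rates.

## 1. Introduction

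In a routing game, populations of players travel through a shared network, and the loss on each edge grows with its load. When the game is repeated and players learn from the losses they observe, one would like to know whether the population strategies $\mu^{(t)}$ approach the set $\mathcal N$ of Nash equilibria.

In [4], Blum, Even-Dar and Ligett show that no-regret play is close to equilibrium on most days. In [10, 11], Krichene, Drighès and Bayen obtain convergence of the whole sequence for no-regret algorithms that are also AREP, that is, perturbed discretizations of the replicator equation. Their proof first derives convergence of averages, and of a dense subsequence, from the regret bound. It then interpolates the iterates into an asymptotic pseudo trajectory of the replicator equation, whose Lyapunov analysis is due to Fischer and Vöcking [6]. It concludes with Benaïm's theory of limit sets [3]. They also give a mirror descent argument, which covers Hedge but not general AREP perturbations.

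Stochastic approximation can also be analyzed in discrete time, as in Kulkarni and Horn [12]. Closest to our approach are the level-crossing arguments of Chen [5] and of Andrieu, Moulines and Priouret [1]. To apply these to the potential $V$ of the game, one has to linearize $V$ over short time windows in order to absorb the perturbations. One must also describe the stationary points of the replicator equation and control the values of $V$ on them.

We borrow the crossing idea, but apply it to a *linear* function, which removes both tasks. The perturbations then add up exactly, and the only exceptional levels are the coefficients of the function. The linear function is the gradient of $V$ at a limit point where $V$ is largest, and a single convexity inequality completes the argument.

The individual ingredients are classical. The covariance form of the replicator drift underlies the Lyapunov computations in [6, 14]. The equality case of the convexity inequality is the usual reason why equilibrium edge losses are unique [2]. Choosing an extremal limit point is a familiar device, used recently for best-response dynamics by Ghosh [8]. Our contribution is to combine them so that the replicator equation need not be studied at all.

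Section 2 defines the model. Section 3 proves that the losses converge under AREP updates. Section 4 adds the regret assumption to obtain the theorem, and then treats Hedge and REP. The proofs invoke no result from the works above.

## 2. Online learning in the routing game

### 2.1 Routing game

Consider a finite directed graph and populations $\mathcal X_1,\dots,\mathcal X_K$, with masses $m_k=m(\mathcal X_k)\in(0,\infty)$ and finite, nonempty path sets $\mathcal P_k$. On day $t$, player $x\in\mathcal X_k$ uses a distribution $\pi^{(t)}(x)\in\Delta^{\mathcal P_k}$, measurable in $x$. The population strategies are

$$\mu^{k(t)}=\frac1{m_k}\int_{\mathcal X_k}\pi^{(t)}(x)\,dm(x),\qquad \mu^{(t)}\in\Delta=\Delta^{\mathcal P_1}\times\dots\times\Delta^{\mathcal P_K}.$$

Each edge $e$ has a continuous, non-decreasing congestion function $c_e$. The edge loads and path losses are

$$\phi_e(\mu)=\sum_k m_k\sum_{p\in\mathcal P_k:\,e\in p}\mu^k_p,\qquad \ell^k_p(\mu)=\sum_{e\in p}c_e(\phi_e(\mu)).$$

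We write $\langle a,b\rangle_m=\sum_k m_k\langle a^k,b^k\rangle$.

### 2.2 Nash equilibria and the potential function

A point $\mu\in\Delta$ belongs to $\mathcal N$ if each $\mu^k$ is supported on paths that minimize $\ell^k(\mu)$. Equivalently, $\mu$ is a zero of the continuous, non-negative function

$$g(\mu)=\langle \ell(\mu),\mu\rangle_m-\sum_k m_k\min_{p\in\mathcal P_k}\ell^k_p(\mu).$$

The potential is $V(\mu)=\sum_e\int_0^{\phi_e(\mu)}c_e(u)\,du$. We need only one property of it: for all $y,z\in\Delta$,

$$V(y)\ge V(z)+\langle \ell(z),y-z\rangle_m,\quad\text{with equality only if }\ell(y)=\ell(z). \tag{1}$$

Indeed, the difference of the two sides is $\sum_e\int_{\phi_e(z)}^{\phi_e(y)}\big[c_e(u)-c_e(\phi_e(z))\big]\,du$. Each integral is non-negative by monotonicity. By continuity, it vanishes only if $c_e(\phi_e(y))=c_e(\phi_e(z))$.

### 2.3 Discounted regret

Fix discount factors $\gamma_t>0$ with $\gamma_t\to0$ and $\sum_t\gamma_t=\infty$. The regret of population $k$ is

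$$\bar r^{k(T)}=\frac{\sum_{t\le T}\gamma_t\langle \ell^k(\mu^{(t)}),\mu^{k(t)}\rangle-\min_p\sum_{t\le T}\gamma_t\,\ell^k_p(\mu^{(t)})}{\sum_{t\le T}\gamma_t}.$$

The play has *sublinear population regret* if $\limsup_T\bar r^{k(T)}\le0$ for all $k$. Since $\bar r^{k(T)}$ is the mean of the players' regrets, which are uniformly bounded, Fatou's lemma shows that this holds whenever almost every player has sublinear discounted regret.

### 2.4 AREP updates

**Definition 1.** A sequence $(\pi^{(t)})$ in $\Delta^{\mathcal P_k}$ is *AREP* if, for some positive learning rates $\eta_t\to0$,

$$\pi_p^{(t+1)}-\pi_p^{(t)}=\eta_t\,\pi_p^{(t)}\Big(\langle\ell^k(\mu^{(t)}),\pi^{(t)}\rangle-\ell^k_p(\mu^{(t)})\Big)+\eta_tU_p^{(t+1)}, \tag{2}$$

where the perturbations satisfy the Kushner–Clark condition [13]: for every $T>0$,

$$\lim_{s\to\infty}\ \sup\bigg\{\Big\|\sum_{s\le i<t}\eta_iU^{(i+1)}\Big\|\ :\ t\ge s,\ \sum_{s\le i<t}\eta_i<T\bigg\}=0. \tag{3}$$

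The *play is AREP* if at least one of the following holds:

- **(a)** for every $k$, the sequence $(\mu^{k(t)})_t$ is AREP;
- **(b)** for almost every player $x$, the sequence $(\pi^{(t)}(x))_t$ is AREP.

The rates and perturbations may depend on the population or on the player, and no uniformity in $x$ is required.

Case (a), with $\eta_t=\gamma_t$, is the setting of the pseudo trajectory argument in [10, 11]. Case (b) does not follow by averaging (2), which is nonlinear in $\pi$. We treat the two cases together. All our arguments are deterministic, so if the perturbations are random and the hypotheses hold almost surely, the conclusions do too.

## 3. Convergence of losses $\ell(\mu^{(t)})$

We first show that, while the losses stay near a fixed vector $w$, an AREP sequence cannot appreciably increase its loss as measured by $w$. The length of the time interval is unrestricted.

**Lemma 1.** *Let $w\in\mathbb R^{\mathcal P_k}$, and let $\delta>0$ satisfy $4\delta\le|w_p-w_q|$ whenever $w_p\ne w_q$. Let $s_n\le t_n$ be times with $s_n\to\infty$, such that $\|\ell^k(\mu^{(i)})-w\|_\infty\le\delta$ for $s_n<i<t_n$. Then every AREP sequence in $\Delta^{\mathcal P_k}$ satisfies*

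$$\limsup_n\ \langle w,\pi^{(t_n)}-\pi^{(s_n)}\rangle\le0 .$$

*Proof.* Put $f_i=\langle w,\pi^{(i)}\rangle$ and $u_i=\langle w,U^{(i+1)}\rangle$. Abbreviate $\pi=\pi^{(i)}$ and $\ell=\ell^k(\mu^{(i)})$. Pairing (2) with $w$ gives

$$f_{i+1}-f_i=\eta_i(u_i-C_i),\qquad C_i=\tfrac12\sum_{p,q}\pi_p\pi_q(w_p-w_q)(\ell_p-\ell_q).$$

For $s_n<i<t_n$, the choice of $\delta$ ensures that $(w_p-w_q)(\ell_p-\ell_q)\ge\frac12(w_p-w_q)^2$ for all $p,q$. Hence

$$C_i\ \ge\ \tfrac14\sum_{p,q}\pi_p\pi_q(w_p-w_q)^2\ =\ \tfrac12\sum_p\pi_p(w_p-f_i)^2. \tag{4}$$

Next, for each $\varepsilon>0$, all sufficiently large $s$ and all $t\ge s$,

$$\Big|\sum_{s\le i<t}\eta_iu_i\Big|\le\varepsilon\Big(1+\sum_{s\le i<t}\eta_i\Big). \tag{5}$$

To see this, cut $[s,t)$ into consecutive blocks whose rates sum to a number in $[1,2)$, followed by a remainder whose rates sum to less than $1$. This is possible once all $\eta_i<1$. Then apply (3) with $T=2$ to each piece. Since $C_i$ is bounded, the case $t=s+1$ of (5) also gives $f_{s+1}-f_s\to0$.

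Suppose the conclusion fails. As $(f_i)$ is bounded, along a subsequence we have $f_{s_n}\le\alpha<\beta\le f_{t_n}$ for some fixed interval $[\alpha,\beta]$. We can choose this interval to avoid the finitely many numbers $w_p$. Shrinking $[s_n,t_n]$, we may also assume that $\alpha<f_i<\beta$ for $s_n<i<t_n$. By (4), $C_i\ge c$ at these times, for a constant $c>0$.

Take $0<\varepsilon<\min(c,\beta-\alpha)$ and put $H_n=\sum_{s_n<i<t_n}\eta_i$. By (5), for large $n$,

$$\beta-\alpha\ \le\ f_{t_n}-f_{s_n}\ \le\ (f_{s_n+1}-f_{s_n})+\varepsilon(1+H_n)-cH_n\ \le\ o(1)+\varepsilon,$$

a contradiction. ∎

We now take for $w$ the losses at a limit point of largest potential.

**Proposition 1.** *If the play is AREP, then there is $z\in\Delta$ such that*

$$\ell(\mu^{(t)})\to\ell(z)\qquad\text{and}\qquad\langle\ell(z),\mu^{(t)}-z\rangle_m\to0 .$$

*Proof.* By compactness, choose $t_n\to\infty$ such that $\mu^{(t_n)}\to z$ and $V(z)=\limsup_tV(\mu^{(t)})$. Put $w=\ell(z)$ and

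$$h(\mu)=\|\ell(\mu)-w\|_\infty+|\langle w,\mu-z\rangle_m| .$$

We must show that $h(\mu^{(t)})\to0$. If not, there is $\delta>0$ such that $h(\mu^{(s)})>\delta$ for infinitely many $s$. We may take $\delta$ small enough for Lemma 1 to apply to every $w^k$. For large $n$, let $s_n$ be the last such time not exceeding $t_n$. Then $s_n\to\infty$. Passing to a subsequence, $\mu^{(s_n)}\to y$, with $h(y)\ge\delta$.

Strictly between $s_n$ and $t_n$, the losses are within $\delta$ of $w$. In case (a), apply Lemma 1 to each population. In case (b), apply it to almost every player and integrate, using Fatou's lemma for uniformly bounded functions. Either way we obtain $\langle w,z-y\rangle_m\le0$. Combining this with the choice of $z$ and with (1),

$$V(z)\ \ge\ V(y)\ \ge\ V(z)+\langle w,y-z\rangle_m\ \ge\ V(z).$$

Equality holds throughout. Thus $\langle w,y-z\rangle_m=0$, and the equality case of (1) gives $\ell(y)=w$. So $h(y)=0$, a contradiction. ∎

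## 4. Convergence of strategies $\mu^{(t)}$

### 4.1 Convergence to Nash equilibria

Once the losses converge, the regret assumption serves only to identify their limit.

**Theorem 1** (Krichene, Drighès and Bayen in case (a)). *In the routing game of Section 2, if the play is AREP and has sublinear population regret, then $d(\mu^{(t)},\mathcal N)\to0$.*

*Proof.* By Proposition 1, $\ell(\mu^{(t)})\to\ell(z)$ and $\langle\ell(\mu^{(t)}),\mu^{(t)}\rangle_m\to\langle\ell(z),z\rangle_m$. Since $\sum_t\gamma_t=\infty$, the $\gamma$-weighted averages of these sequences have the same limits. Therefore

$$\lim_{t\to\infty} g(\mu^{(t)})\ =\ g(z)\ =\ \lim_{T\to\infty}\sum_km_k\,\bar r^{k(T)}\ \le\ 0 .$$

As $g$ is continuous and non-negative, it vanishes at every limit point of $(\mu^{(t)})$. All limit points thus lie in $\mathcal N$, and $\Delta$ is compact. ∎

The regret assumption cannot be dropped: play that stays forever at a non-equilibrium vertex of $\Delta$ satisfies (2) with $U=0$.

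### 4.2 Example: Hedge and REP

The Hedge algorithm [7] sets $\pi_p^{(t+1)}\propto\pi_p^{(t)}e^{-\eta_t\ell^k_p(\mu^{(t)})}$. The REP update is (2) with $U=0$. For these two rules, Proposition 1 gives convergence without a separate regret bound. Related results for populations running mirror descent at different rates appear in [9].

**Corollary 1.** *Assume that the path losses lie in $[0,1]$. Suppose that each player $x$ uses Hedge or REP, starting from a distribution of full support, with rates $\eta_t(x)\in(0,1)$ such that $\eta_t(x)\to0$ and $\sum_t\eta_t(x)=\infty$. Then $d(\mu^{(t)},\mathcal N)\to0$.*

*Proof.* Fix a player in $\mathcal X_k$. Both rules multiply $\pi_p^{(t)}$ by a positive factor of the form

$$1+\eta_t\big(\langle\ell^k(\mu^{(t)}),\pi^{(t)}\rangle-\ell^k_p(\mu^{(t)})\big)+O(\eta_t^2).$$

So (2) holds with $U^{(t+1)}=O(\eta_t)$, which implies (3). By Proposition 1, the losses converge to some $w$.

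The increment of $\log(\pi^{(t)}_p/\pi^{(t)}_q)$ is then $-\eta_t(w^k_p-w^k_q+o(1))$. Hence $\pi_p^{(t)}\to0$ whenever $w^k_p>\min_qw^k_q$, and $\mu_p^{k(t)}\to0$ for these paths by dominated convergence. Every limit point of $(\mu^{(t)})$ therefore has losses $w$ and uses only paths of minimal loss. ∎

## 5. Summary

For continuous, non-decreasing congestion functions, AREP play makes the path losses converge, whether the AREP condition holds for the populations or for the individual players. Sublinear population regret then forces $\mu^{(t)}\to\mathcal N$. As in the original theorem, the convergence is to the set $\mathcal N$. The argument gives no rate, and it does not assert convergence to a single equilibrium.
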